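# A short proof of a corrected convergence theorem for direct search with variable number sample path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Zhang and Dong state that directional direct search on sample averages of size $\beta_k\Delta_k^{-2}\log k$, with $\beta_k\to\infty$, satisfies $\liminf_k\|\nabla F(x_k)\|=0$ almost surely. We show that this statement and their theorem on sample gradients are false as printed, and we give short proofs of corrected versions. To their smoothness, lower-bound and variance assumptions we add three requirements:

- step factors bounded away from $0$ and $\infty$;
- an unbounded forcing function, or bounded steps;
- any one of strict expansion of small steps, light tails, or an at least quadratic forcing function.

Counterexamples show that none of the three can be deleted. With strict expansion, the proof uses a variance bound, two telescoping sums and Fatou's lemma, and the factor $\log k$ is unnecessary. The gradient theorem holds under smoothness and bounded variance whenever the sample sizes tend to infinity.

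*Keywords:* Directional direct search; Variable number sample path; Sampling scheme; Almost sure convergence

## 1. Introduction

Let $\xi$ be a random vector and consider the problem
$$\min_{x\in\mathbb R^p}\ F(x):=\mathbb E[f(x,\xi)], \tag{1}$$
where $F$ is accessible only through sampled values of $f$. The generalized directional direct search (GDDS) of Hao, Zhang and Dong [7] replaces $F$ at iteration $k$ by an average $F_k$ of $N_k$ samples. It moves when a trial point, at step-length $\Delta_k$, lowers $F_k$ by more than a forcing term $\rho(\Delta_k)$.

Their analysis ends in two claims. Theorem 1 of [7] says that $\nabla F_k(x_k)-\nabla F(x_k)$ tends to zero in probability. Proposition 4 of [7], the convergence result for the algorithm, says that $\liminf_k\|\nabla F(x_k)\|=0$ almost surely if $N_k=\beta_k\Delta_k^{-2}\log k$ and $\beta_k\to\infty$.

Neither claim can be proved literally, since both have counterexamples. We prove the same conclusions under corrected hypotheses. The first holds, for smooth $f$ with bounded variance, whenever $N_k\to\infty$ (Theorem 1). The second holds after adding the three requirements in the abstract (Theorem 2). With strict expansion or light tails, $\rho$ may still vanish arbitrarily fast at zero, and the sample sizes of [7] are not increased.

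The simplification is to control the errors only on average over the iterations. The sampling error may be much larger than $\rho(\Delta_k)$, so we do not try to show that accepted steps decrease $F$, even in expectation. It is enough that long accepted steps and large errors are both rare. A step-length that mostly grows when short and shrinks when long must then be rejected, infinitely often, while it is short and the error is small. At such iterations the gradient is small.

Section 2 discusses earlier work and Section 3 describes the algorithm. Section 4 gives the convergence results and Section 5 the counterexamples. The propositions are proved in Appendix A.

## 2. Literature review

Deterministic direct search is surveyed by Kolda et al. [11], and Proposition 1 below is their classical estimate with an error term. Variable-sample methods were studied by Homem-de-Mello [8] and combined with direct search by Kim and Zhang [10] and by Chen and Kelley [4]. The argument of [7] passes through the Borel–Cantelli lemma and an exponential deviation inequality, which does not follow from the stated assumptions (Example 2). Its detailed proofs are in a supplement that we have not seen, and we use none of its results.

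One line of later and parallel work proves that a power of $\Delta_k$ is summable, using a potential of the form $F(x_k)+c\Delta_k^q$; see Audet et al. [2] and Dzahini [5]. The shortest such proof that we know is that of Rinaldi et al. [12], who follow it with a Borel–Cantelli step. These proofs take $\rho$ to be a power and need errors of order $\rho(\Delta_k)$, which the sample sizes of [7] do not provide for general $\rho$. Our Proposition 4, on quadratic forcing functions, adapts this argument and is not claimed as a new method. For trust regions, Dzahini et al. [6] combine summability with a counting argument, and Shashaani et al. [14] use Bernstein bounds and Borel–Cantelli.

A second line counts long and short, successful and unsuccessful iterations to obtain complexity bounds; see Cartis and Scheinberg [3], Jin et al. [9], and Scheinberg and Xie [13]. This is the closest precedent for Propositions 2 and 3. In particular, [9,13] bound the number of long successful steps by the initial gap plus the accumulated noise. We express the count through a two-sided logarithmic penalty on the step-length, a device used by Akimoto et al. [1] for evolution strategies.

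What we add is that the count can be closed by Fatou's lemma when the errors are merely $o(\Delta_k)$ in mean square. With strict expansion, this removes the summability, martingale, concentration and Borel–Cantelli steps of the arguments above.

## 3. Algorithm

### 3.1. Directional direct search

Fix $x_0\in\mathbb R^p$ and $\Delta_0>0$. The step factors satisfy $\phi_k\ge1$ and $0<\theta_k\le\theta_{\max}<1$. The stopping tolerance is zero, as an asymptotic statement requires.

**Algorithm 1 (GDDS).** For $k=0,1,2,\dots$:

- **Step 1.** Draw $N_k$ independent copies $\xi_{k,i}$ of $\xi$, independently of the past, and put $F_k(x)=N_k^{-1}\sum_i f(x,\xi_{k,i})$.
- **Step 2.** If some $d\in\mathcal D_k$ satisfies $F_k(x_k+\Delta_kd)<F_k(x_k)-\rho(\Delta_k)$, take any such $d$ and set $x_{k+1}=x_k+\Delta_kd$ and $\Delta_{k+1}=\phi_k\Delta_k$. The iteration is *successful*, written $k\in\mathcal S$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$, and write $k\in\mathcal U$.
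- **Step 3.** Choose $N_{k+1}$ and $\mathcal D_{k+1}$.

All choices are measurable and may depend on the history. We write $P_k$ and $\mathbb E_k$ for probability and expectation given the history before Step 1 of iteration $k$.

We read the requirements on the directions, which [7] takes from [11], as uniform in $k$. Thus there are constants $m,R,\kappa>0$ with
$$|\mathcal D_k|\le m,\qquad \max_{d\in\mathcal D_k}\|d\|\le R,\qquad \max_{d\in\mathcal D_k}\nu^\top d\ge\kappa\|\nu\|\quad(\nu\in\mathbb R^p). \tag{2}$$

### 3.2. Sampling scheme

We require only that
$$N_k\Delta_k^2\ge a_k \tag{3}$$
for a deterministic positive sequence $a_k\to\infty$. Conditions (2) and (3) are in force throughout.

The schedule in [7, Proposition 4], rounded up, has $a_k=\beta_k\log k$. Finitely many nonpositive or undefined terms do not matter, since Assumption 4 below gives $N_k\Delta_k^2\ge\Delta_0^2\Lambda^{-2k}$.

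The variant [7, (6)] updates $N_k$ only after unsuccessful iterations. It is also covered if $\phi_k\ge\phi_{\min}>1$ for all $k$. Going back to the last update gives $N_k\Delta_k^2\ge\min_{j\le k}a_j\phi_{\min}^{2(k-j)}$, and this bound tends to infinity.

## 4. Convergence analysis

The first three assumptions are contained in those of [7]. The third is not listed in the two claims of [7], but it is assumed in the step-length result on which they rest. A linear $F$ shows that a lower bound is indispensable.

**Assumption 1.** For almost every $\xi$, the function $f(\cdot,\xi)$ has an $M$-Lipschitz gradient.

**Assumption 2.** The function $\rho$ is nondecreasing, $\rho(t)>0$ for $t>0$, and $\rho(t)/t\to0$ as $t\downarrow0$.

**Assumption 3.** $\bar F:=\inf_xF(x)>-\infty$ and $\sigma^2:=\sup_x\operatorname{var}f(x,\xi)<\infty$.

The next assumption is not made in [7].

**Assumption 4.**

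(i) There is $\Lambda>1$ with $\theta_k\ge1/\Lambda$ and $\phi_k\le\Lambda$ for all $k$.

(ii) Either $\rho$ is unbounded, or $\Delta_k\le\Delta_{\max}$ for all $k$ and some constant $\Delta_{\max}$.

For stationarity we also need **any one** of the following conditions.

- **(A) Expansion.** There are $t_0>0$ and $\phi_{\min}>1$ such that $\phi_k\ge\phi_{\min}$ whenever $\Delta_k\le t_0$.
- **(B) Light tails.** There is $s>0$ with $\mathbb E\,e^{\lambda(f(x,\xi)-F(x))}\le e^{s^2\lambda^2/2}$ for all $x$ and all $|\lambda|\le1/s$. Also $a_k/\log k\to\infty$, as in the schedule of [7].
- **(C) Quadratic forcing.** There is $c>0$ with $\rho(t)\ge ct^2$ for all $t$.

The sufficient-decrease parameters used in the experiments of [7] are $\rho(t)=t^2/2$, $\phi_k=2$ and $\theta_k=1/2$. They satisfy Assumption 4, (A) and (C).

Assumption 1 gives
$$|f(x+z,\xi)-f(x,\xi)-\nabla f(x,\xi)^\top z|\le \tfrac M2\|z\|^2. \tag{4}$$
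Taking coordinate vectors for $z$ shows that $\nabla f(x,\cdot)$ is integrable. Taking expectations then shows that $\nabla F=\mathbb E\nabla f$ and that $F$ satisfies the same inequality.

Put $G_k=F_k-F$ and define
$$\varepsilon_k=\max_{d\in\mathcal D_k}|G_k(x_k+\Delta_kd)-G_k(x_k)|,\qquad \eta_k=\frac{\varepsilon_k}{\Delta_k},\qquad u_k=\rho(\Delta_k)\mathbf 1_{\{k\in\mathcal S\}}.$$
Each of the at most $m$ differences has conditional mean zero and conditional variance at most $4\sigma^2/N_k$. With $C^2=4m\sigma^2$, it follows from $N_k\ge1$ and (3) that
$$\mathbb E\,\varepsilon_k^2\le C^2,\qquad \mathbb E\,\eta_k^2\le C^2/a_k. \tag{5}$$

We begin with a single unsuccessful iteration.

**Proposition 1.** *Under Assumption 1, every $k\in\mathcal U$ satisfies*
$$\kappa\|\nabla F(x_k)\|\le\tfrac12MR^2\Delta_k+\frac{\rho(\Delta_k)}{\Delta_k}+\eta_k .$$

It therefore suffices to find unsuccessful iterations at which $\Delta_k$ and $\eta_k$ are both small. Under (A), the only probabilistic input is the following statement.

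**Proposition 2.** *Under Assumptions 2–4, almost surely*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}(u_k+\eta_k)=0. \tag{6}$$

The required iterations are then found by summing the increments of $|\log(\Delta_k/\delta)|$ along a fixed run.

**Proposition 3.** *Under Assumptions 2–4, $\liminf_k\Delta_k=0$ almost surely. If (A) or (B) also holds, then almost surely $\Delta_k+\eta_k\to0$ along an infinite subset of $\mathcal U$.*

The comparison of gradients does not depend on these propositions.

**Theorem 1.** *Under Assumptions 1 and 3, let $V=p(2\sigma+M/2)^2$. For every $k$ and every $\delta>0$,*
$$P_k\big(\|\nabla F_k(x_k)-\nabla F(x_k)\|\le\delta\big)\ge1-\frac{V}{N_k\delta^2}.$$
*Hence the left side tends to $1$ on every run with $N_k\to\infty$, and in particular on every run with bounded step-lengths.*

*Proof.* By (4), $\partial_if(x,\xi)$ is within $M/2$ of $f(x+e_i,\xi)-f(x,\xi)$, where $e_i$ is the $i$th coordinate vector. Its standard deviation is therefore at most $2\sigma+M/2$, so
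$$\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le V\qquad(x\in\mathbb R^p). \tag{7}$$
Averaging $N_k$ independent copies divides this bound by $N_k$, and Chebyshev's inequality applies. The last assertion follows from (3). ∎

If $N_k\to\infty$ almost surely, the unconditional probabilities also tend to $1$, by dominated convergence. A quadratic forcing function guarantees this without a cap on the steps.

**Proposition 4.** *Under Assumptions 1–4 and (C), almost surely $\Delta_k+\eta_k\to0$, the set $\mathcal U$ is infinite, and $N_k\to\infty$.*

We arrive at the corrected convergence theorem.

**Theorem 2.** *Let Assumptions 1–4 hold, together with at least one of (A), (B) and (C). Then Algorithm 1, with directions satisfying (2) and sample sizes satisfying (3), has*
$$P\Big(\liminf_{k\to\infty}\|\nabla F(x_k)\|=0\Big)=1.$$

*Proof.* By Proposition 3 or 4, almost surely $\Delta_k+\eta_k\to0$ along an infinite subset of $\mathcal U$. Along that subset the bound in Proposition 1 tends to zero, by Assumption 2. ∎

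Under (A) or (C), the sequence $a_k$ may diverge arbitrarily slowly. Under (A) or (B), the proof never uses that the trial points share a sample. In those two cases Theorem 2 also covers the variant in [7, Section 5.3], which draws a separate sample of size $N_k$ at each point.

## 5. Counterexamples

Each example satisfies (2) and Assumptions 1–3, and violates just one of the three added requirements. We take $a_k=1+\log^2(k+1)$ and $N_k=\lceil a_k/\Delta_k^2\rceil$. For $k\ge2$ this is the schedule of [7] with $\beta_k\to\infty$.

### 5.1. A bounded forcing function

**Example 1.** Let $\xi$ be uniform on $\{0,1,2\}$ and put
$$f(x,\xi)=\sin2\pi x-\cos\tfrac{2\pi}3(x+\xi),\qquad\text{so that}\quad F(x)=\sin2\pi x.$$
Take $x_0=0$, $\mathcal D_k=\{\pm1\}$, $\phi_k=2$, $\theta_k=1/2$ and $\rho(t)=t^2/(1+t^2)$. Let $\Delta_0$ be a power of two. Assumption 4(i), (A) and (B) hold.

Suppose that $x_k$ is an integer and $\Delta_k^2\ge a_k$. Then $N_k=1$, and the points $x_k$, $x_k\pm\Delta_k$ represent all residues modulo $3$. The sampled value is $-1$ at the point with $x+\xi\equiv0$, and $1/2$ at the other two. Since $\rho<1$, the iteration succeeds with conditional probability $2/3$, and $x_{k+1}$ is again an integer.

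So, until $\Delta_k^2\ge a_k$ first fails, $\log_2\Delta_k$ is a random walk with drift $1/3$. By the strong law of large numbers, for large $\Delta_0$ this inequality holds for all $k$ with probability at least $1/2$.

On that event $F'(x_k)=2\pi$ for all $k$. Moreover, $|F_k'(x_k)-F'(x_k)|=\pi/\sqrt3$ with conditional probability $2/3$, and hence with unconditional probability at least $1/3$, for every $k$. Both Theorem 1 and Proposition 4 of [7] fail.

### 5.2. Heavy tails without expansion

**Example 2.** Let $\xi$ be integer valued with $P(\xi=j)$ proportional to $(1+|j-1|)^{-6}$. Then $\mathbb E\xi=1$ and $\mathbb E\xi^4<\infty$. Let $g$ be smooth and compactly supported, with $g(y)=y$ on $[-2,2]$. For $x=(y,y')\in\mathbb R^2$ put
$$f(x,\xi)=\xi^2g(y/\xi)\quad(\xi\ne0),\qquad f(x,0)=0.$$
The second derivatives are uniformly bounded and $|f|\le\xi^2\max|g|$, so Assumptions 1 and 3 hold. On the strip $|y|\le2$ we have $F(x)=y$ and $F_k(x)=yX_k/N_k$, where $X_k=\sum_i\xi_{k,i}$.

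Take $x_0=0$, $\Delta_0=1$, $\phi_k=1$, $\theta_k=1/2$ and $\rho(t)=\gamma t^{29}$, with $\gamma>0$ chosen below. Assumption 4 holds. Let $\mathcal D_k$ consist of the four coordinate directions and the two vectors
$$(\pm\tau_k,1),\qquad \tau_k=\min\{1,\,2N_k\rho(\Delta_k)/\Delta_k\}.$$
One of these two is accepted whenever it passes the test.

Suppose that $|y_k|<1$ and $\tau_k<1$. If $X_k=0$, the iteration is unsuccessful. Otherwise $|X_k|\ge1$, so one of $(\pm\tau_k,1)$ lowers $F_k$ by at least $2\rho(\Delta_k)$, and $|y_{k+1}-y_k|\le\tau_k$.

Consider therefore the auxiliary process in which $\Delta_k$ is halved exactly when $X_k=0$. It does not depend on $\gamma$. Below, $c_0,c_1,c_2$ are positive constants. We have $P(\xi=j)\ge c_0(1+|j|)^{-6}$. Conditioning on all but one sample and using Jensen's inequality gives
$$P_k(X_k=0)\ge c_0\big(1+(N_k-1)\mathbb E|\xi|\big)^{-6}\ge c_1N_k^{-6}. \tag{8}$$
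Since $N_k\le2a_k/\Delta_k^2$, it follows that $\Delta_k-\mathbb E_k\Delta_{k+1}\ge c_2\Delta_k^{13}/a_k^6$. Thus $Y=\sum_k\Delta_k^{13}/a_k^6$ has finite mean. Its terms are nonincreasing, so $\Delta_k^{13}\le Ya_k^6/(k+1)$, and
$$Z:=\sum_ka_k\Delta_k^{26}\le Y^2\sum_k\frac{a_k^{13}}{(k+1)^2}<\infty\quad\text{almost surely.}$$

Choose $\gamma$ with $P(4\gamma Z<1)\ge1/2$. On this event $\sum_k\tau_k\le4\gamma Z<1$. By induction, the algorithm follows the auxiliary process and $|y_k|<1$ for all $k$. Hence $\nabla F(x_k)=(1,0)$ for all $k$, with probability at least $1/2$.

When $X_k=0$, the sampled difference quotient along $e_1$ is wrong by exactly $1$. So (8), with $\Delta_k$ fixed and $N_k$ large, also contradicts the exponential bound in [7, Proposition 3].

### 5.3. Unrestricted step factors

**Example 3.** Take $f(x,\xi)=x^2$, $x_0=1$, $\mathcal D_k=\{\pm1\}$ and $\rho(t)=t^2/2$. Choose the factors so that $\Delta_k=4$ for even $k$ and $\Delta_k=2^{-k-1}$ for odd $k$. Assumption 4(ii) and all of (A), (B), (C) hold. Even iterations are unsuccessful, and odd iterations move to the left. Thus $x_k\ge1-\sum_{j\ge1}4^{-j}=2/3$ for all $k$, and the gradients stay away from zero.

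## 6. Conclusion

Under Assumptions 1–4 and any one of (A), (B), (C), the stationarity conclusion of [7] holds with its original sample sizes. Under (A), it follows from Taylor's inequality, one variance bound and two telescoping sums.

Some limits remain. The examples show that none of the three added requirements can be deleted, but not that each is the weakest possible. With uncapped steps and without (C), Proposition 3 gives the limit in Theorem 1 only along a subsequence. The variant [7, (6)] is covered by Theorem 2 only when $\inf_k\phi_k>1$.

## Appendix A. Proofs

**Proof of Proposition 1.** By (2), some $d\in\mathcal D_k$ has $\nabla F(x_k)^\top d\le-\kappa\|\nabla F(x_k)\|$. This direction was rejected, so (4) for $F$ gives
$$-\rho(\Delta_k)-\varepsilon_k\le F(x_k+\Delta_kd)-F(x_k)\le-\kappa\Delta_k\|\nabla F(x_k)\|+\tfrac12MR^2\Delta_k^2.$$
Divide by $\Delta_k$. ∎

**Proof of Proposition 2.** We may assume that $\rho$ is unbounded, since its values beyond a cap $\Delta_{\max}$ are never used. Put $r_k=(\varepsilon_k-\rho(\Delta_k)/2)^+$.

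A successful iteration lowers $F$ by at least $\rho(\Delta_k)-\varepsilon_k$, and an unsuccessful one leaves it unchanged. In both cases $F(x_k)-F(x_{k+1})\ge u_k/2-r_k$. Summing gives
$$\sum_{k<n}u_k\le2\big(F(x_0)-\bar F\big)+2\sum_{k<n}r_k. \tag{9}$$

For any $T>0$, use $r_k\le\varepsilon_k$ when $\Delta_k\le T$, and $r_k\le\varepsilon_k^2/(2\rho(\Delta_k))$ when $\Delta_k>T$. By (5),
$$\mathbb E\,r_k\le T\,\mathbb E\,\eta_k+\frac{\mathbb E\,\varepsilon_k^2}{2\rho(T)}\le\frac{TC}{\sqrt{a_k}}+\frac{C^2}{2\rho(T)}.$$
Letting $k\to\infty$ and then $T\to\infty$ shows that $\mathbb E\,r_k\to0$. Also $\mathbb E\,\eta_k\to0$. By (9), the nonnegative average in (6) has expectation tending to zero. Fatou's lemma gives (6). ∎

**Proof of Proposition 3.** Fix a run satisfying (6). Call $\delta>0$ *avoided* if only finitely many $k\in\mathcal U$ have both $\Delta_k<\Lambda\delta$ and $\eta_k<\delta$. If $\delta$ is avoided, so is every smaller positive number. If no $\delta$ is avoided, the required subset of $\mathcal U$ exists.

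*Case 1: (A) holds, or $\inf_k\Delta_k>0$.* Suppose that some $\delta$ is avoided. After decreasing $\delta$, there is $\phi_{\min}>1$ such that $\phi_k\ge\phi_{\min}$ whenever $\Delta_k\le\delta/\Lambda$. When $\inf_k\Delta_k>0$ this holds vacuously. Put
$$h_k=|\log(\Delta_k/\delta)|,\qquad b=\min\{\log\phi_{\min},\,\log(1/\theta_{\max})\},\qquad w=\min\{\rho(\delta/\Lambda),\,\delta\}.$$

If $k\in\mathcal S$ and $\Delta_k\le\delta/\Lambda$, or if $k\in\mathcal U$ and $\Delta_k\ge\Lambda\delta$, the step-length moves towards $\delta$ without crossing it. Then $h_{k+1}-h_k\le-b$.

Every other sufficiently late iteration has $u_k\ge\rho(\delta/\Lambda)$ or $\eta_k\ge\delta$, and so $u_k+\eta_k\ge w$. Since $h_{k+1}-h_k\le\log\Lambda$ always, all large $k$ satisfy
$$h_{k+1}-h_k\le-b+\frac{b+\log\Lambda}{w}\,(u_k+\eta_k).$$
Summing and using $h_n\ge0$, we find that the lower limit in (6) is at least $bw/(b+\log\Lambda)>0$. This is a contradiction, so no $\delta$ is avoided.

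This proves the result under (A). It also rules out $\inf_k\Delta_k>0$, since all small $\delta$ would then be avoided. Hence $\liminf_k\Delta_k=0$.

*Case 2: (B) holds.* For $0<t\le s$ and any of the at most $m+1$ evaluation points $x$, Markov's inequality applied to $e^{\pm\lambda N_kG_k(x)}$, with $\lambda=t/s^2$, gives
$$P_k(|G_k(x)|\ge t)\le2e^{-N_kt^2/(2s^2)}.$$
Taking $t=\delta\Delta_k/2$ with $0<\delta\le2s$, we obtain
$$P(\Delta_k\le1,\ \eta_k\ge\delta)\le2(m+1)e^{-a_k\delta^2/(8s^2)}.$$
The right side is summable because $a_k/\log k\to\infty$. By the Borel–Cantelli lemma, we may assume that $\eta_k\mathbf 1_{\{\Delta_k\le1\}}\to0$ on our run.

If some $\delta\le1/\Lambda$ were avoided, only finitely many $k\in\mathcal U$ would have $\Delta_k<\Lambda\delta$. Every later contraction would leave the step-length at least $\delta$, so $\inf_k\Delta_k>0$. Case 1 has excluded this. ∎

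**Proof of Proposition 4.** Integrating (7) along a segment gives $\operatorname{var}(f(x+z,\xi)-f(x,\xi))\le V\|z\|^2$. The trial points share their sample, so
$$\mathbb E_k\,\eta_k^2\le mR^2V/N_k\le mR^2V\Delta_k^2/a_k. \tag{10}$$

By (C), $r_k\le\eta_k^2/(2c)$, and for both kinds of iteration
$$\Delta_{k+1}^2-\Delta_k^2\le-(1-\theta_{\max}^2)\Delta_k^2+\Lambda^2u_k/c.$$
Sum this inequality and apply (9) and (10). For some constant $K$ independent of $n$,
$$\sum_{k<n}\mathbb E\Delta_k^2\le K+K\sum_{k<n}\frac{\mathbb E\Delta_k^2}{a_k}.$$
Each term is finite because $\Delta_k\le\Lambda^k\Delta_0$, and $K/a_k\le1/2$ for large $k$. Hence $\sum_k\mathbb E\Delta_k^2<\infty$, and then $\sum_k\mathbb E\eta_k^2<\infty$ by (10).

Thus $\Delta_k+\eta_k\to0$ almost surely. Only unsuccessful iterations reduce $\Delta_k$, so $\mathcal U$ is infinite. Finally, $N_k\to\infty$ by (3). ∎
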